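# Randomized Saturations Are Necessary and Sufficient for Efficient Experiments under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without interference, an experimenter gains precision by balancing treatment across clusters or covariates. We show that under interference of unknown structure, the efficient design unbalances treatment at random. For any $k$ covariates on $N$ units, we construct a randomized saturation design and an estimator of the direct effect that is exactly unbiased under arbitrary interference. If outcomes and their total sensitivity to treatment are bounded and $k=o(N)$, its mean squared error asymptotically matches that of an oracle who knows the best regression adjustment. Neither the interference graph nor a pilot study is needed. Conversely, when the covariates are indicators of $M\ge\sqrt N$ large clusters, no estimator matches the oracle under a deterministic saturation, independent, balanced or cluster-based design. The minimax regret over all designs and estimators has order $\sqrt{M/N}$ when $N^{1/3}\ll M\ll N$. For fixed cluster size, Gaussian baselines and weak effects, we find the exact minimax risk of both direct and total effects. Beta-distributed saturations attain it, and for the direct effect under nonlinear spillovers no other within-cluster assignment law does.

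**Keywords:** Saturation Designs, Unknown Interference, Covariate Adjustment, Minimax Risk

## 1 Introduction

Consider an experiment on $M$ clusters of $n$ units each, with $N=Mn$. A stratified design treats the same share of every cluster, and a cluster-based design treats clusters whole. A randomized saturation design draws each cluster's treated share, or saturation, at random (Hudgens and Halloran, 2008; Baird et al., 2018).

Cai, Pouget-Abadie and Airoldi (2022) ask which saturations are best and whether they should be random at all. For the difference in means, they show that one of the two extreme designs is optimal without interference. Under linear interference an intermediate design can have smaller variance. If enough is known about the outcomes, fixing the saturations in advance does better still. Their results leave open what is optimal when the estimator and the design are unrestricted and the interference is unknown.

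The answer depends on a term of order $M/N$ that their bias formula discards. Suppose outcomes rise by $\gamma$ times the treated share of a unit's cluster-mates. A treated unit has one fewer treated cluster-mate than a control unit in the same cluster. Within-cluster comparisons therefore miss the direct effect by $\gamma/(n-1)$, which reaches the order of the standard error when $M$ reaches $\sqrt N$.

This difficulty has been noticed in several forms. Sävje, Aronow and Hudgens (2021) show that paired designs can fail under unknown interference. Mikusheva, Sølvsten and Jing (2026) show that spillovers bias fixed-effects regression, and they remove the bias using known exclusion restrictions. Yu, Zhao and Liu (2026) obtain unbiased covariate adjustment by excluding known neighborhoods from the training sample. Yuan, Li and Li (2026) study rerandomization under interference. Without interference, any $o(N)$ regular covariates can be handled by design (Harshaw et al., 2024) or by debiased regression (Lu, Yang and Wang, 2025). We know of no comparable guarantee when any unit might affect any other.

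Designs and estimators have recently been optimized jointly for a *known* network or exposure mapping (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Closest to us are Borusyak, Hull and Munro (2026). They optimize over designs and recentered instrumental-variable estimators in a known linear exposure model, and correlate treatments to strengthen the spillover signal. In our problem the exposures are unknown and may be nonlinear, and positive correlation is needed even when spillovers are only a nuisance.

### Our contribution

We first give a randomized saturation design for arbitrary covariates, and an estimator that is unbiased for all potential outcomes. The pair attains oracle precision with $o(N)$ covariates (Theorem 2 and Corollary 3).

We then bound the error of every design and every estimator in terms of the variance of the saturations (Theorem 4). With at least $\sqrt N$ large clusters, oracle precision requires this variance to tend to zero while remaining far above its value under independent assignment. The optimal order is $n^{-1/2}$, and our design attains the minimax regret up to a constant (Corollary 5).

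Finally, we solve the design problem with its exact constant in the random-effects model (Theorem 6). The symmetric Beta family, which Cai et al. use in a simulation, turns out to contain the optimum over all designs.

Sections 2, 3 and 4 present these results in turn. Section 5 discusses their use and their limits. All proofs are in the appendix.

## 2 Randomized Saturation Designs for General Covariates

### 2.1 Definitions

Let $Z\in\{0,1\}^N$ be the assignment and $X=2Z-\mathbf 1$. Potential outcomes are functions $Y_i:\{-1,1\}^N\to\mathbb R$. A *design* generates $X$, possibly with auxiliary random numbers, without seeing the outcomes. An *estimator* is any function of $X$, those numbers and $Y(X)$. We write $E_0$ for expectation under the Bernoulli design, whose signs are independent and fair.

For a function $F$ on the cube, let
$$\partial_lF=\tfrac12\left(F|_{x_l=1}-F|_{x_l=-1}\right),\qquad \partial_J=\prod_{l\in J}\partial_l,\qquad \|F\|_{(r)}=\sum_{|J|\le r}\|\partial_JF\|_\infty ,$$
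where the sum includes the empty set. The *baseline* vector $y$ and the *total sensitivity* $\Gamma$ are
$$y_i=E_0Y_i,\qquad \Gamma=\max_i\|Y_i-y_i\|_{(3)}.$$
The model of Cai et al. is
$$Y_i=\alpha_i+\beta_iZ_i+\gamma_i\rho_i,\tag{1}$$
where $\rho_i$ is the treated share of a neighborhood $\mathcal N_i\not\ni i$. We do not require neighborhoods to be symmetric. In this model $\Gamma=\max_i(|\beta_i|+|\gamma_i|)$ on every graph, including dense graphs and graphs with hubs. The sensitivity is also bounded when $Y_i=f_i(Z_i,\rho_i)$ with $f_i$ and its first three derivatives bounded, or when $Y_i$ is any bounded function of boundedly many treatments.

Our main target is the average direct effect
$$\tau=\frac2N\sum_i\partial_iY_i(X).$$
It averages the effect of switching one unit's treatment while the others stay as assigned. Its mean $E\tau$ is the expected average treatment effect of Sävje et al. (2021). We call the outcomes *additive* if each $2\partial_iY_i$ is a constant $\beta_i$; spillovers may still be arbitrary. In that case, which includes (1), $\tau=\bar\beta$ under every design.

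Let $P$ be the orthogonal projection onto the span of $k$ covariates. Our benchmark is an oracle who knows $Py$, runs the Bernoulli design, and reports $\frac2N\sum_iX_i(Y_i-(Py)_i)$. Its mean squared error is
$$\mathrm{MSE}_{\rm or}=\frac4{N^2}\left(\|y-Py\|^2+\mathcal I\right),\qquad \mathcal I=E_0\Big(\sum_iX_iu_i\Big)^2,\tag{2}$$
where $u_i=Y_i-x_i\partial_iY_i-y_i$. The term $\mathcal I$ is the noise caused by spillovers. It vanishes without interference, and subtracting a fixed prediction from the outcomes does not change it.

**Definition 1.** Let $S$ be a positive semidefinite $N\times N$ matrix. The *logistic saturation design* draws $\eta\sim N(0,S)$. It then treats units independently with probabilities $\pi_i=(1+m_i)/2$, where $m_i=\tanh\eta_i$. With $Q=S(I+S)^{-1}$, its estimator is
$$\hat\tau=\frac2N\sum_i(\psi_i-c_i)Y_i(X),\qquad \psi_i=\frac{X_i-m_i}{1-m_i^2},\qquad c=Q(X-m)-(I-Q)\eta .$$

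If $S$ is a multiple of the projection onto cluster indicators, each cluster receives one independent logit-normal saturation. This is an ordinary randomized saturation design, since the second stage amounts to drawing a binomial count and treating that many units at random.

The $\psi_i$ are inverse-probability weights. The vector $c$ is a score-based control variate of the kind used in Monte Carlo integration (Mira, Solgi and Imparato, 2013). It satisfies $E[c\mid X]=0$, so it cannot introduce bias under any form of interference.

### 2.2 Bias and variance under unknown interference

**Theorem 2.** *For the procedure of Definition 1 and all potential outcomes, $E\hat\tau=E\tau$. If $\max_iS_{ii}\le\delta\le1$, then*
$$\frac{N^2}4E(\hat\tau-\tau)^2\le y^\top(I+S)^{-1}y+\mathcal I+C\delta\left(\|y\|^2+N\Gamma^2\right),\tag{3}$$
*where $C$ is a universal constant.*

The first term is the loss of a ridge regression of the unknown baseline with kernel $S$. The spillover noise keeps the coefficient one that it has in (2). The cost of randomizing the saturations depends only on the diagonal of $S$, and a matrix of rank $o(N)$ can have large nonzero eigenvalues together with a small diagonal.

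**Corollary 3.** *(a) If $\ell=\max_iP_{ii}$ and $S=\ell^{-1/2}P$, then*
$$N\left(E(\hat\tau-\tau)^2-\mathrm{MSE}_{\rm or}\right)\le C\sqrt\ell\left(\|y\|^2/N+\Gamma^2\right).$$
*(b) For any $k$ covariates there is an explicit $S$, depending only on them, such that*
$$N\left(E(\hat\tau-\tau)^2-\mathrm{MSE}_{\rm or}\right)\le C(k/N)^{1/3}\left(\|y\|_\infty^2+\Gamma^2\right).$$

Averaging $\hat\tau$ over $\eta$ given $X$ can only lower its error. The result is
$$\frac1N\sum_i\frac{X_iY_i}{\Pr(X_i\mid X_{-i})}.$$
Cattaneo, He and Yu (2025) use this unbiased estimator under Ising assignment. Theorem 2 shows that a suitable design makes it perform covariate adjustment. The other units' treatments reveal $\eta$, so the denominator behaves like an estimated propensity score (compare Hirano, Imbens and Ridder, 2003).

## 3 Deterministic, Independent and Balanced Designs

From now on the covariates are the indicators of clusters $\mathcal C_1,\dots,\mathcal C_M$ of size $n\ge2$. Let $\bar X_j$ be the mean sign in cluster $j$. For any design, define
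$$v=\frac1M\sum_{j=1}^M\operatorname{Var}(\bar X_j).$$
This is four times the average variance of the realized saturations. Its values for the standard designs are as follows.

- Stratified and deterministic saturation designs have $v=0$.
- Independent assignment with fixed probabilities and complete randomization have $nv\le1$.
- Rerandomization with a fixed acceptance probability has $nv=O(1)$. So does the Gram–Schmidt walk design with a fixed robustness parameter (Harshaw et al., 2024).
- A cluster-based design with equal allocation has $v=1$.

Define the *regret* of a design and estimator by
$$\mathrm{Reg}=\sup_{Y\ne0}\ \frac{N^2\left(E(\hat\tau-\tau)^2-\mathrm{MSE}_{\rm or}\right)}{4\left(\|y\|^2+N\Gamma^2\right)}.$$

**Theorem 4.** *Every design and every estimator satisfy*
$$40\,\mathrm{Reg}\ \ge\ v+\frac1{n(v+10/M)}-\frac{19}n .\tag{4}$$
*This holds even if the outcomes are known to follow (1) with constant $\beta_i$ and $\gamma_i$ and with the clusters forming disjoint cliques.*

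The first term reflects the loss of within-cluster comparisons when saturations vary. The second reflects the difficulty of separating spillovers from cluster baselines when they do not.

**Corollary 5.** *Let $n\to\infty$.*

*(a) If $M\ge\sqrt N$, then $\mathrm{Reg}\to0$ requires both $v\to0$ and $nv\to\infty$. None of the designs listed above attains oracle precision with any estimator.*

*(b) If $M/N^{1/3}\to\infty$, then*
$$\inf_{\text{designs, estimators}}\mathrm{Reg}\ \asymp\ \sqrt{M/N}.$$
*Logistic saturations with $\operatorname{Var}(\eta_i)=n^{-1/2}$ attain this order, and every design that attains it has $v\asymp n^{-1/2}$.*

Without interference, the stratified design with even $n$ has regret at most $1/(n-1)$. With interference, (4) shows that its regret diverges when $M/\sqrt N\to\infty$. The same is true of every deterministic saturation design, however its saturations are chosen.

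## 4 The Optimal Distribution of Saturations

### 4.1 Exact minimax risk

We now fix $n$ and use the random-effects model common in power calculations (Baird et al., 2018):
$$Y_i(x)=\alpha_0+a_j+\epsilon_i+h_i(x),\qquad i\in\mathcal C_j.\tag{5}$$
The variables $a_j\sim N(0,\omega^2)$ and $\epsilon_i\sim N(0,\sigma^2)$ are independent, with $\sigma,\omega>0$ known. Risks average over them. The intercept $\alpha_0$ and the functions $h_i$ are unknown, with $\|h_i\|_{(3)}\le\Gamma_N$. Let $\mathcal L$ be the class in which the $h_i$ have the form (1) on some graph. Let $\mathcal A$ be the larger class in which they are additive.

As in Cai et al., define the within-cluster part of the spillover by
$$\gamma'=\frac1N\sum_j\sum_{i\in\mathcal C_j}\gamma_i\frac{|\mathcal N_i\cap\mathcal C_j|}{|\mathcal N_i|}.$$
We consider the estimands $\tau_\kappa=\bar\beta+\kappa\gamma'$ for $\kappa\ge0$. The direct effect is $\tau_0$. If every unit has a share $q$ of its neighbors in its own cluster, the total treatment effect $\bar\beta+\bar\gamma$ is $\tau_{1/q}$. Put
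$$\nu=\sqrt{\sigma^2+n\omega^2},\qquad A=(n-1)|1-\kappa|\sigma,\qquad B=(1+(n-1)\kappa)\nu,$$
$$V_\kappa=\frac{4(A+B)^2}{n^2},\qquad \lambda_\kappa=\frac{nA}{2\left((n-1)B-A\right)}.$$
The *Beta design* draws independent saturations $\pi_j\sim\mathrm{Beta}(\lambda_\kappa,\lambda_\kappa)$ and treats the units of cluster $j$ independently with probability $\pi_j$. When $\lambda_\kappa=0$, it assigns each whole cluster by a fair coin. We pair it with
$$\hat\tau_\kappa=\frac2N\sum_iw_i(Y_i-\bar Y),\qquad w_i=\frac{A+B}n\left(\operatorname{sgn}(1-\kappa)\frac{X_i-\bar X_j}\sigma+\frac{\bar X_j}\nu\right).\tag{6}$$

**Theorem 6.** *Fix $n,\sigma,\omega,\kappa$. Let $M\to\infty$ with $\Gamma_N\to0$ and $N\Gamma_N^2\to\infty$.*

*(a) The minimax risk for $\tau_\kappa$ over $\mathcal L$, among all designs and estimators, is $(V_\kappa+o(1))/N$. The Beta design with (6) attains it.*

*(b) Fix $q\in(0,1]$ with $(n-1)/q$ an integer. Restrict $\mathcal L$ to graphs in which every unit has a share $q$ of its neighbors in its own cluster. The minimax risk for the total treatment effect is $(V_{1/q}+o(1))/N$, attained by the same procedure with $\kappa=1/q$.*

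*(c) For $\kappa=0$, part (a) also holds over $\mathcal A$, and the optimum is then unique in the following sense. Let $p_j$ be the law of the assignment in cluster $j$, and let $p^*$ be that law under the Beta design. Any sequence of procedures with maximal risk $(V_0+o(1))/N$ over $\mathcal A$ satisfies $M^{-1}\sum_j\|p_j-p^*\|_{\rm TV}\to0$.*

For the direct effect,
$$\lambda_0=\frac{n}{2\left(\sqrt{1+n\omega^2/\sigma^2}-1\right)}.$$
The more the clusters differ, the more their saturations should vary. Without interference, differences between clusters favor equal saturations. Allowing interference of any size much larger than $N^{-1/2}$ reverses that advice. For the total effect, cluster-based assignment is optimal exactly when $q=1$.

**Example 7.** Let $n=24$ and $\sigma=\omega=1$. The optimal saturations for the direct effect are $\mathrm{Beta}(3,3)$, and $N$ times the risk tends to $49/9\approx5.44$. By (13) below, every estimator has limiting worst-case scaled risk at least $8$ under Bernoulli assignment. That is the risk obtained by ignoring the clusters. Under deterministic saturations the limit is infinite. For the total effect with $q=1/2$, the optimal saturations are $\mathrm{Beta}(2/39,2/39)$.

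### 4.2 Extensions

**General outcome covariances.** Under the Beta design with $\kappa=0$, the covariance matrix of the treatments is proportional to the square root of that of the baselines. A version of this rule holds in general. If the baselines have mean zero and covariance $K$, they contribute $4N^{-2}E[w^\top Kw]$ to the variance of an estimator $\frac2Nw^\top Y$.

**Proposition 8.** *Let $K\succ0$, and let $\varrho$ be the minimum of $\operatorname{tr}(K\Sigma^{-1})$ over positive definite correlation matrices $\Sigma$. Over all designs and outcome-independent weights $w$ for which $\frac2Nw^\top Y$ is unbiased for $\bar\beta$ under all additive outcomes,*
$$\varrho\le\inf E[w^\top Kw]\le1.58\,\varrho .$$
*If $K^{1/2}$ has constant diagonal, the minimum defining $\varrho$ is attained at $\Sigma\propto K^{1/2}$.*

The construction uses Gaussian rounding (Goemans and Williamson, 1995) and whitened weights, both of which Borusyak et al. (2026) also use. The same trace problem appears in private query answering (Li and Miklau, 2013).

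**Spillover effects.** For a known matrix $H$, the estimand $\frac2N\sum_{i,l}H_{il}\partial_lY_i$ is the direct effect for the outcomes $H^\top Y$. Theorem 2 therefore applies to it, with $y$, $\Gamma$ and $\mathcal I$ computed from $H^\top Y$. Under (1), this estimand is the total treatment effect when $H$ is the identity plus the adjacency matrix of any graph containing the true one.

**Non-additive outcomes.** When outcomes are not additive, $\tau$ is random, and (3) bounds the error about $\tau$ itself. The corresponding guarantee about $E\tau$ is impossible.

**Proposition 9.** *In the definition of regret, measure the errors of both the procedure and the oracle about the mean of $\tau$ under their respective designs. If $n\to\infty$ and $M\ge\sqrt N$, this regret stays bounded away from zero for every sequence of designs and estimators.*

## 5 Conclusion and Practical Considerations

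Randomized saturations are usually introduced in order to measure spillovers. Our results show that they are also needed to estimate direct effects precisely when there are many clusters and spillovers cannot be ruled out. The design of Corollary 3 uses only the covariates. The Beta design also uses the ratio $\omega/\sigma$. Misjudging that ratio costs variance, but it does not disturb the identities (14) that remove the spillover bias.

The results have limits. The lower bounds over all estimators concern cluster indicators, and other covariates may be easier to adjust for. The exact constants require Gaussian baselines and weak effects, although Theorems 2 and 4 require neither. We have not optimized the constant in (3), determined the regret for $M\lesssim N^{1/3}$, or constructed confidence intervals.

## A Analysis of the Logistic Saturation Design

### A.1 Notation

Write $Y_i=U_i+x_i\Delta_i$ with $\Delta_i=\partial_iY_i$. Neither $U_i$ nor $\Delta_i$ depends on $x_i$, and $U_i=y_i+u_i$ with $E_0u_i=0$. The operators $\partial_l$ act on $x$ with $\eta$ held fixed.

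Let $\mathsf A_l$ average over the two values of $x_l$. The product rule has two forms:
$$\partial_l(FG)=\partial_lF\,\mathsf A_lG+\mathsf A_lF\,\partial_lG=G\,\partial_lF+(F-2x_l\partial_lF)\,\partial_lG.\tag{7}$$
Iterating the first gives $\|FG\|_{(r)}\le\|F\|_{(r)}\|G\|_{(r)}$. In the second, $F-2x_l\partial_lF$ is $F$ with the sign of $x_l$ reversed. We also have $\|u_i\|_{(3)}\le\Gamma$ and $\|\Delta_i\|_{(2)}\le\Gamma$.

The oracle's error is $\frac2N\left(X^\top(y-Py)+\sum_lX_lu_l\right)$. Since $E_0[X_iX_lu_l]=0$ for all $i$ and $l$, its two parts are orthogonal. This proves (2).

### A.2 Proof of Theorem 2

Put $\tilde U_i=U_i-m_i\Delta_i$, $G_i=Y_i(QY)_i$ and $\mathcal E=\frac N2(\hat\tau-\tau)$.

**Lemma 10.** *For all potential outcomes, $E\mathcal E=0$ and*
$$E\mathcal E^2\le\sum_iE[\cosh^2(\eta_i)\tilde U_i^2]+\sum_{i\ne l}E[\partial_l\tilde U_i\,\partial_i\tilde U_l]-E[Y^\top QY]+4\sum_iE[m_i\partial_iG_i].\tag{8}$$

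*Proof.* Since $\psi_iX_i=1-m_i\psi_i$, we have $\mathcal E=\mathcal E_1-c^\top Y$, where
$$\mathcal E_1=\psi^\top Y-\sum_i\Delta_i=\sum_i\psi_i\tilde U_i .$$
Given $\eta$, the signs are independent, $E[\psi_iF\mid\eta]=E[\partial_iF\mid\eta]$ for every $F$, and $E[\psi_i^2\mid\eta]=\cosh^2\eta_i$. As $\tilde U_i$ does not depend on $x_i$, we get $E\mathcal E_1=0$. For $i\ne l$ we have $\partial_l\partial_i(\tilde U_i\tilde U_l)=\partial_l\tilde U_i\,\partial_i\tilde U_l$. Hence $E\mathcal E_1^2$ equals the first two sums in (8).

Write $\eta=S^{1/2}g$ with $g\sim N(0,I)$. Given $X$, the density of $g$ is proportional to
$$\exp\Big(-\tfrac12\|g\|^2+X^\top\eta-\sum_i\log\cosh\eta_i\Big).$$
Its logarithmic gradient is $\xi=S^{1/2}(X-m)-g$, and $c=(I+S)^{-1}S^{1/2}\xi$. Integration by parts gives $E[\xi\phi\mid X]=-E[\nabla_g\phi\mid X]$ whenever $\phi$ is smooth and it and its gradient grow at most exponentially.

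We apply this with $\phi=1$, with the coordinates of $\xi$, and with $\psi_i=X_i(1+e^{-2X_i\eta_i})/2$. The required derivatives are
$$-\nabla_g\xi=I+S^{1/2}\operatorname{diag}(1-m_i^2)S^{1/2}\preceq I+S,\qquad -\nabla_g\psi_i=e^{-2X_i\eta_i}S^{1/2}e_i,$$
where $e_i$ is the $i$th coordinate vector. We obtain
$$E[c\mid X]=0,\qquad E[cc^\top\mid X]\preceq Q,\qquad E[\psi_ic\mid X]=E[e^{-2X_i\eta_i}\mid X]\,Qe_i .$$
Both $Y$ and $\sum_i\Delta_i$ are functions of $X$. Therefore $E\mathcal E=0$, and
$$E(c^\top Y)^2\le E[Y^\top QY],\qquad E[\mathcal E_1\,c^\top Y]=\sum_iE[e^{-2X_i\eta_i}G_i].$$
Given $\eta$, weighting by $e^{-2X_i\eta_i}$ exchanges the probabilities of $X_i=1$ and $X_i=-1$. Thus $E[e^{-2X_i\eta_i}G_i]=EG_i-2E[m_i\partial_iG_i]$. Since $\sum_iG_i=Y^\top QY$, expanding $(\mathcal E_1-c^\top Y)^2$ proves (8). ∎

The calculation of $E\mathcal E_1^2$, with $\eta=0$ and $u_i$ in place of $\tilde U_i$, also gives
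$$\mathcal I=\sum_iE_0u_i^2+\sum_{i\ne l}E_0[\partial_lu_i\,\partial_iu_l].\tag{9}$$

Each $m_i$ is symmetric and $|m_i|\le|\eta_i|$. So $Em_i=0$, $Em_i^2\le\delta$ and $Em_i^4\le3\delta^2$. For $t\in[0,1]$, let $X^t$ consist, given $\eta$, of independent signs with means $tm_l$.

**Lemma 11.** *For every function $F$ on the cube, $|EF-E_0F|\le\delta\|F\|_{(2)}$ and*
$$E[m_iF(X)]=\int_0^1\sum_lE\left[m_im_l\,\partial_lF(X^t)\right]dt.\tag{10}$$
*In particular, $|E[m_iF]|\le\delta\|F\|_{(1)}$.*

*Proof.* The conditional mean $E[F\mid\eta]$ is the multilinear extension of $F$ evaluated at $m$. Its partial derivatives are the extensions of the $\partial_JF$, which are bounded on $[-1,1]^N$ by $\|\partial_JF\|_\infty$. Expand to second order at zero. The linear term has mean zero, and $E|m_lm_{l'}|\le\delta$ bounds the remainder. For (10), integrate the gradient along the segment from $0$ to $m$, multiply by $m_i$, and use $Em_i=0$. ∎

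Let $L=\|y\|^2+N\Gamma^2$. We bound the four terms of (8), with universal implied constants.

*First term.* We have $|\tilde U_i|\le|y_i|+\Gamma$ and $E\sinh^2\eta_i=(e^{2S_{ii}}-1)/2\le4\delta$. Replacing $\cosh^2\eta_i$ by one therefore changes the sum by $O(\delta L)$. Next,
$$\tilde U_i^2=y_i^2+2y_iu_i+u_i^2-2m_iU_i\Delta_i+m_i^2\Delta_i^2 .$$
Lemma 11 gives $E\tilde U_i^2=y_i^2+E_0u_i^2+O(\delta(|y_i|\Gamma+\Gamma^2))$. The first term is thus $\|y\|^2+\sum_iE_0u_i^2+O(\delta L)$.

*Second term.* Let $b_{il}=\|\partial_lY_i\|_{(2)}$, so that $b_{il}\le\Gamma$ and $\sum_lb_{il}\le3\Gamma$. We have $\partial_l\tilde U_i=\partial_lu_i-m_i\partial_l\Delta_i$, with $\|\partial_lu_i\|_{(2)}\le b_{il}$ and $\|\partial_l\Delta_i\|_{(1)}\le b_{il}$. Multiplying out and applying Lemma 11 gives
$$\left|E[\partial_l\tilde U_i\,\partial_i\tilde U_l]-E_0[\partial_lu_i\,\partial_iu_l]\right|\le4\delta\,b_{il}b_{li}.$$
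These errors sum to at most $12\delta N\Gamma^2$. By (9), the first two terms total $\|y\|^2+\mathcal I+O(\delta L)$.

*Third term.* Lemma 11 gives $|EY_i-y_i|\le\delta\Gamma$. Since $0\preceq Q\preceq I$,
$$E[Y^\top QY]\ge y^\top Qy+2y^\top Q(EY-y)\ge y^\top Qy-\delta L .$$

*Fourth term.* By (7),
$$\partial_iG_i=\Delta_i(QY)_i+(U_i-x_i\Delta_i)(Q\,\partial_iY)_i .$$
Since $Q^2\preceq Q\preceq S$, each row of $Q$ has norm at most $\sqrt\delta$. The second summand therefore contributes to $\sum_iE[m_i\partial_iG_i]$ at most
$$\delta\sum_i(|y_i|+\Gamma)\Big(\sum_l\|\partial_iY_l\|_\infty^2\Big)^{1/2}\le\delta\sqrt{2L}\sqrt{N\Gamma^2}.$$
For the first summand we use (10). By (7),
$$\partial_l\left[\Delta_i(QY)_i\right]=(QY)_i\,\partial_l\Delta_i+\Delta_i(Q\,\partial_lY)_i-2x_l\,\partial_l\Delta_i\,(Q\,\partial_lY)_i .$$
Multiply by $m_im_l$ and sum over $i$ and $l$. At every $x$ we have $\|Y\|^2\le2L$ and $\sum_l\|\partial_lY\|^2\le N\Gamma^2$. By Cauchy–Schwarz, the three resulting sums are bounded in absolute value by
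$$\sqrt{2L}\,\Big[\sum_im_i^2\Big(\sum_l|m_l|\,\|\partial_l\Delta_i\|_\infty\Big)^2\Big]^{1/2},$$
$$\Gamma\|m\|\Big[\sum_i\Big(\sum_l|m_l|\,\|\partial_lY_i\|_\infty\Big)^2\Big]^{1/2},$$
$$2\sqrt{N\Gamma^2}\,\Big[\sum_{i,l}m_i^2m_l^2\|\partial_l\Delta_i\|_\infty^2\Big]^{1/2}.$$
These bounds do not depend on $x$. For each $i$, both $\sum_l\|\partial_l\Delta_i\|_\infty$ and $\sum_l\|\partial_lY_i\|_\infty$ are at most $\Gamma$. By Hölder's inequality, the three expectations are at most $\delta\sqrt{6LN\Gamma^2}$, $\delta N\Gamma^2$ and $2\sqrt3\,\delta N\Gamma^2$. The fourth term is therefore $O(\delta L)$.

Adding the four bounds and using $I-Q=(I+S)^{-1}$ proves (3). ∎

### A.3 Proof of Corollary 3

For $0<\ell\le1$, let $D$ be diagonal with $D_{ii}=\mathbf 1\{P_{ii}\le\ell\}$, and take $S=\ell^{-1/2}DPD$. Then $S_{ii}\le\sqrt\ell$. The ridge identity gives
$$y^\top(I+S)^{-1}y=\min_\theta\left\{\|y-\ell^{-1/4}DP\theta\|^2+\|\theta\|^2\right\}.$$
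Choosing $\theta=\ell^{1/4}Py$ bounds this by
$$\|y-Py\|^2+\sum_{i:P_{ii}>\ell}y_i^2+\sqrt\ell\,\|y\|^2 .$$
In part (a) the middle sum is empty. In general it has at most $k/\ell$ terms, because $\operatorname{tr}P\le k$. Taking $\ell=(k/N)^{2/3}$ and applying Theorem 2 proves part (b). ∎

## B Lower Bounds for All Designs and Estimators

### B.1 An information bound

We use the following case of the van Trees inequality (Gill and Levit, 1995).

**Lemma 12.** *Let $Y(x)=\alpha+D(x)\theta$ with $\alpha\sim N(0,K)$ and $K\succ0$. Give the coordinates of $\theta$ independent squared-cosine priors on $[-r,r]$, each of which has Fisher information less than $10/r^2$. For every design, every estimator $T$ and every vector $z$,*
$$E(T-z^\top\theta)^2\ge z^\top\left(E[D(X)^\top K^{-1}D(X)]+10r^{-2}I\right)^{-1}z .$$

The expectation inside the inverse is the Fisher information of the data. The assignment and auxiliary random numbers contribute nothing further, because their law does not depend on $\theta$.

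Let $K$ be the covariance of $(a_j+\epsilon_i)_i$ in (5). It has eigenvalue $\nu^2$ on vectors constant within clusters and $\sigma^2$ on their orthogonal complement. Fix a design, let $\mu_j=E\bar X_j$, and take
$$h_i(x)=b(x_i-\bar x_j)+t(\bar x_j-\mu_j),\qquad i\in\mathcal C_j,\quad |b|,|t|\le r.\tag{11}$$
Then $\|h_i\|_{(3)}\le7r$. This is model (1) on disjoint cliques, with
$$\beta=\frac2n\left((n-1)b+t\right),\qquad \gamma=\frac{2(n-1)}n(t-b),$$
$$\tau_\kappa=\frac2n\left((n-1)(1-\kappa)b+(1+(n-1)\kappa)t\right).$$
The two directions in (11) lie in different eigenspaces of $K$, so the information matrix is diagonal. Its entry for $b$ is $n\sum_j(1-E\bar X_j^2)/\sigma^2\le N(1-v)/\sigma^2$. Its entry for $t$ is $Nv/\nu^2$. Lemma 12 gives
$$E(T-\tau_\kappa)^2\ge\frac4{n^2}\left[\frac{(n-1)^2(1-\kappa)^2}{N(1-v)/\sigma^2+10/r^2}+\frac{(1+(n-1)\kappa)^2}{Nv/\nu^2+10/r^2}\right].\tag{12}$$

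### B.2 Proof of Theorem 4

Take $\kappa=0$, $\alpha_0=0$ and $\sigma=\omega=r=1$. We regard the Gaussian baselines as part of a prior on fixed potential outcomes. Using $\nu^2\ge n$ and the inequality $s^2/s'\ge2s-s'$ for $s'>0$, (12) gives
$$\frac{N^2}4E(\hat\tau-\tau)^2\ge\frac{(N-M)^2}{N(1-v)+10}+\frac{M^2}{Mv+10}\ge N-2M+Nv-10+\frac{M^2}{Mv+10}.$$
Here $y_i=a_j+\epsilon_i-t\mu_j$, so $E\|y-Py\|^2=N-M$. Also
$$\mathcal I=2M\,\frac{n-1}n\,(t-b)^2\le8M .$$
The prior mean of $\frac{N^2}4(\mathrm{MSE}-\mathrm{MSE}_{\rm or})$ is therefore at least
$$Nv+\frac{M^2}{Mv+10}-19M .$$
On the other hand, $\Gamma=|\beta|+|\gamma|\le6$ and $E\|y\|^2\le3N$. The regret is nonnegative, because the oracle has zero error for constant outcomes. The same prior mean is thus at most $40N\cdot\mathrm{Reg}$. Dividing by $N$ proves (4). ∎

### B.3 Proof of Corollary 5

If $M\ge\sqrt N$, then $M\ge n$, and the right side of (4) is at least $v+1/(nv+10)-o(1)$. This proves (a).

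For (b), the hypothesis says $1/M=o(n^{-1/2})$. With $v'=v+10/M$, inequality (4) becomes
$$40\,\mathrm{Reg}\ge v'+\frac1{nv'}-o(n^{-1/2})\ge(2-o(1))\,n^{-1/2}.$$
Regret of order $n^{-1/2}$ forces $v'\asymp n^{-1/2}$, and hence $v\asymp n^{-1/2}$. Corollary 3(a) with $\ell=1/n$ gives the matching upper bound. ∎

## C Proof of Theorem 6

In this section constants may depend on $n,\sigma,\omega,\kappa$.

### C.1 Lower bounds in (a) and (b)

Use (12) with $r=\Gamma_N/(7+4\kappa)$, and put $\varepsilon=10\nu^2/(Nr^2)$, which tends to zero. Every design and estimator satisfy
$$N\sup_{\mathcal L}E(T-\tau_\kappa)^2\ge\frac4{n^2}\left[\frac{A^2}{1-v+\varepsilon}+\frac{B^2}{v+\varepsilon}\right]\ge\frac{V_\kappa}{1+2\varepsilon},\tag{13}$$
where the last step is Cauchy–Schwarz. This also covers (b) when $q=1$.

For $q<1$, let $\kappa=1/q$. Fix a set $H$ of $(n-1)(\kappa-1)$ units, and call the boundedly many clusters that meet it exceptional. Give their units $h_i=0$ and any neighborhoods with the required share. Give every other unit its cluster-mates and $H$ as neighbors, with direct effect $\beta$ and spillover coefficient $\kappa\gamma$. With a suitable intercept, its function $h_i$ is (11) plus $(\kappa-1)\gamma\bar x_H/2$, where $\bar x_H$ is the mean sign in $H$. These functions lie in the restricted class. The total effect is the previous linear function of $(b,t)$ multiplied by $1-O(1/M)$.

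Give $\alpha_0$ a standard normal prior, so that the baseline covariance becomes $K'=K+\mathbf 1\mathbf 1^\top$. The added term is a multiple of the indicator of the non-exceptional units. That indicator has bounded norm in the metric $K'^{-1}$, because $\mathbf 1^\top K'^{-1}\mathbf 1\le1$ and there are boundedly many exceptional units. Since $K'^{-1}\preceq K^{-1}$, the triangle inequality shows that the information matrix exceeds the previous bound by at most $C\sqrt N\,I$. This adds $O(N^{-1/2})$ to $\varepsilon$ in (13) and leaves its limit unchanged.

### C.2 Upper bounds

Under the Beta design, two signs in one cluster have correlation $1/(2\lambda_\kappa+1)$. Hence
$$v=\frac{2\lambda_\kappa+n}{n(2\lambda_\kappa+1)}=\frac B{A+B}.$$
For distinct $i,l\in\mathcal C_j$, exchangeability gives
$$E[\bar X_jX_i]=v,\qquad E[(X_i-\bar X_j)X_i]=1-v,\qquad E[(X_i-\bar X_j)X_l]=-\frac{1-v}{n-1}.$$
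Substituting in (6) yields
$$Ew_i=0,\qquad E[w_iX_i]=1,\qquad E[w_iX_l]=\kappa .\tag{14}$$
Different clusters are independent, so $\frac2NE[w^\top h]=\tau_\kappa$ throughout $\mathcal L$. Moreover, $\sum_{i\in\mathcal C_j}(X_i-\bar X_j)^2=n(1-\bar X_j^2)$, which gives
$$w^\top Kw=NV_\kappa/4 .\tag{15}$$
For $\kappa\ne1$ this holds at every point of the cube. For $\kappa=1$ it holds on the support of the design.

Let $\alpha=(a_j+\epsilon_i)_i$. The error decomposes as
$$\frac N2(\hat\tau_\kappa-\tau_\kappa)=(w-\bar w\mathbf 1)^\top\alpha+\Big(w^\top h-\frac N2\tau_\kappa\Big)-\bar h\sum_iw_i .$$
The first term is uncorrelated with the others. Its second moment is at most $NV_\kappa/4$ by (15), because $\mathbf 1$ is an eigenvector of $K$. The weights are bounded, centered and independent across clusters, so the last term has second moment $O(N\Gamma_N^2)$. It remains to prove the same bound for the middle term.

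*The class $\mathcal L$.* For $i\in\mathcal C_j$, split $h_i$ into a part depending only on cluster $j$ and linear forms $h_{ij'}$ in the signs of each other cluster $j'$. The within-cluster parts contribute $M$ independent terms of size $O(\Gamma_N)$, so their sum has variance $O(N\Gamma_N^2)$.

Put $R_{jj'}=\sum_{i\in\mathcal C_j}w_ih_{ij'}$. This has mean zero when either of its two clusters is averaged out. It is therefore orthogonal to every other such term except $R_{j'j}$. Hence
$$E\Big(\sum_{j\ne j'}R_{jj'}\Big)^2\le2\sum_j\Big(\sum_{j'\ne j}\|R_{jj'}\|_\infty\Big)^2=O(N\Gamma_N^2).$$
Since $\Gamma_N\to0$, this completes (a) and (b).

*The class $\mathcal A$, with $\kappa=0$.* Since $\sigma/\nu=2\lambda_0/(2\lambda_0+n)$, the weight $w_i$ is a positive constant times
$$X_i-\frac1{2\lambda_0+n-1}\sum_{l\in\mathcal C_j\setminus\{i\}}X_l .\tag{16}$$
By Beta–binomial conjugacy, (16) equals $X_i-E[X_i\mid X_{-i}]$. It follows that $E[w_iF]=E[w_iX_i\,\partial_iF]$ for every $F$.

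Write $h_i=\beta_ix_i/2+f_i(x_{-i})$. The middle term is
$$\sum_i\frac{\beta_i}2(w_iX_i-1)+\sum_iw_if_i .$$
The first sum is centered and independent across clusters, so its second moment is $O(N\Gamma_N^2)$. In the square of the second sum, pairs from one cluster contribute $O(N\Gamma_N^2)$. For $i$ and $l$ in different clusters, applying the identity for $E[w_iF]$ twice gives
$$E[w_iw_lf_if_l]=E[w_iX_i\,w_lX_l\,\partial_lf_i\,\partial_if_l].$$
These terms sum in absolute value to at most $C\sum_{i,l}\|\partial_lf_i\|_\infty\|\partial_if_l\|_\infty\le CN\Gamma_N^2$. As $\mathcal L\subset\mathcal A$, this proves the first claim of (c).

### C.3 Uniqueness

Fix any design, and regard the weights (6) for $\kappa=0$ as functions on the cube. For $i\in\mathcal C_j$, define under that design
$$f_i=E\left[w_i\mid X_l,\ l\in\mathcal C_j\setminus\{i\}\right],$$
with value zero on configurations of probability zero. Take $h=\theta d$, where $d=Kw-\sigma^2f$.

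Each $d_i$ is a bounded function of $n$ signs, and $f_i$ does not depend on $x_i$. Also $2\partial_i(Kw)_i=V_0/2$. So $h\in\mathcal A$ whenever $|\theta|\le\Gamma_N/C$, and its direct effect is $\theta V_0/2$. Using (15), $E[w^\top f]=E\|f\|^2$ and $K^{-1}\preceq\sigma^{-2}I$, we find
$$E[d^\top K^{-1}d]\le\frac{NV_0}4-\sigma^2E\|f\|^2 .$$
By Lemma 12, the maximal risk of any estimator is at least
$$\frac{V_0^2/4}{NV_0/4-\sigma^2E\|f\|^2+o(N)} .$$
Risk $(V_0+o(1))/N$ therefore forces $E\|f\|^2=o(N)$. Equivalently, $M^{-1}\sum_j\Phi(p_j)\to0$, where for a law $p$ on $\{-1,1\}^n$,
$$\Phi(p)=\sum_{i=1}^nE_p\left(E_p[w_i\mid X_{-i}]\right)^2 .$$
The function $\Phi$ is continuous, since a conditioning configuration of probability $s$ contributes $O(s)$ to it.

Suppose $\Phi(p)=0$. By (16), each sign then has the same conditional mean as under $p^*$ wherever that mean is defined. These means lie strictly inside $(-1,1)$. The support of $p$ is thus closed under reversing one sign, so it is the whole cube. The conditional means determine the probability ratio across every edge of the cube, which gives $p=p^*$. (This is a finite counterpart of the characterization of conjugate priors by linear prediction in Diaconis and Ylvisaker, 1979.)

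By compactness, $\Phi$ is bounded away from zero outside any neighborhood of $p^*$. Hence $M^{-1}\sum_j\|p_j-p^*\|_{\rm TV}\to0$. ∎

## D Analysis of the Extensions

### D.1 Proof of Proposition 8

Apply unbiasedness to the outcomes with $Y_i=x_l$ and all other outcomes zero. This gives $E[wX^\top]=I$. The correlation matrix $\Sigma=E[XX^\top]$ is therefore invertible. Expanding $E[(w-\Sigma^{-1}X)(w-\Sigma^{-1}X)^\top]\succeq0$ gives $E[ww^\top]\succeq\Sigma^{-1}$, which proves the lower bound.

For the upper bound, take a minimizing $\Sigma$ and draw $G\sim N(0,\Sigma)$. Put $X_i=\operatorname{sgn}G_i$ and $w=\Sigma^{-1}G/E|G_1|$. Since $\operatorname{Cov}(\Sigma^{-1}G,G)=I$, the centered variable $w_i$ is independent of $X_{-i}$, and $E[w_iX_i]=1$. The estimator is thus unbiased for all additive outcomes, and
$$E[w^\top Kw]=\varrho/(E|G_1|)^2<1.58\,\varrho .$$
Finally, Cauchy–Schwarz gives $(\operatorname{tr}K^{1/2})^2\le N\operatorname{tr}(K\Sigma^{-1})$ for every positive definite correlation matrix, with equality when $\Sigma\propto K^{1/2}$. ∎

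### D.2 Proof of Proposition 9

The proof of Theorem 4 uses only additive outcomes, so (4) still holds. If $nv\le3$, it bounds the regret below by $1/520-o(1)$.

Suppose $nv>3$. Let $b$ be uniform on $[-2,2]$, let $s_1,\dots,s_M$ be independent fair signs, and put
$$Y_i(x)=x_i\left(b+\phi(x)\right),\qquad \phi(x)=\frac1M\sum_js_j\bar x_j .$$
Then $\tau=2b+2(1-1/N)\phi(X)$. Given $X$, the outcomes reveal only $b'=b+\phi(X)$.

Since $|\phi|\le1$, the event $|b'|\le1$ has probability $1/2$ given $X$ and the $s_j$. On that event the $s_j$ remain independent and fair given the data. The target is
$$E\tau=2b'-\frac2M\sum_js_j\left(\bar X_j-(1-1/N)\mu_j\right).$$
Its mean posterior variance is therefore at least $2v/M$. For any estimator, the prior mean of $\frac{N^2}4\mathrm{MSE}$ is at least $Nnv/2$.

For these outcomes, $y_i=s_j/N$ for $i\in\mathcal C_j$, and $\Gamma\le8$. The oracle reports $2b+2(1-1/N)\phi(X)$, which is unbiased and has variance at most $4/N$ under the Bernoulli design. As $\|y\|^2+N\Gamma^2\le65N$, the regret is at least $(nv/2-1)/65\ge1/130$. ∎
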